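# A Short Proof of the Embedding Property of the Conditional Bures Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Kernel Bures (CKB) metric is used to match conditional distributions in unsupervised domain adaptation. Its justification is a theorem of Luo and Ren: for a $c_0$-universal kernel on a locally compact Hausdorff space, jointly Gaussian feature variables and 3-splitting conditional distributions, zero CKB distance implies equal conditional distributions. We prove this theorem in a few lines. The kernel is bounded, and a bounded Gaussian variable is constant, so the hypotheses contradict each other. The theorem is therefore true, but vacuously. We also give a short proof that does not use this contradiction. It replaces Gaussianity by a satisfiable condition, that the conditional covariance does not depend on the label. Together with 3-splitting, this condition amounts to independence of features and labels. Finally, we consider finitely many 3-splitting classes with positive priors, noiseless labels and a strictly positive definite label kernel. In that setting the CKB distance vanishes exactly when the joint distributions agree up to a permutation of the labels.

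## 1. Introduction

A classifier trained on one domain often has to be used on another, where labels are unavailable. Unsupervised Domain Adaptation (UDA) addresses this by learning features whose distributions agree across the domains. Agreement of the marginals $P^s_X$ and $P^t_X$ still allows different classes to be matched with each other, so many methods aim at the conditional distributions $P^s_{X|Y}$ and $P^t_{X|Y}$ instead [12].

Luo and Ren [1] proposed the CKB metric for this purpose. It is the Bures distance between two conditional covariance operators on a Reproducing Kernel Hilbert Space (RKHS). Their main result [1, Theorem 1] is an embedding property: under a Gaussian assumption and a 3-splitting assumption, the metric vanishes only when $P^s_{X|Y}=P^t_{X|Y}$. Their development draws on the metric property of the Bures distance for trace-class operators, the injectivity theorem of Zhang et al. [2], and the theory of Gaussian variables in an RKHS [5].

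In this paper, we show that the theorem needs none of these tools. For each $f$ in the RKHS, the variable $f(X)$ is both Gaussian and bounded, hence constant. So $X$ is constant, which the 3-splitting assumption forbids. Because this argument shows that the statement is vacuous, we also prove versions whose hypotheses can be met. The contributions are the following.

- We prove the embedding theorem of [1] as stated, by showing that its hypotheses are inconsistent (Theorem 1). The proof uses no operator theory, no Gaussian conditioning and no injectivity theorem.
- We prove the same conclusion with Gaussianity replaced by constancy of the conditional covariance in the label (Theorem 2). For a separable feature RKHS and a label RKHS that generates the label $\sigma$-field, this gives a second, self-contained proof of Theorem 1 that does not use the inconsistency.
- For finite noiseless classification, with positive priors, 3-splitting source classes and a strictly positive definite label kernel, we show that zero CKB distance means equality of the joint distributions up to relabeling (Theorem 3).

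All results concern the population metric. The estimator and the convergence analysis of [1] are not treated.

## 2. Related Work

**Kernel Embeddings.** Injectivity of the mean embedding underlies the Maximum Mean Discrepancy [8], and its relation to $c_0$-universality is studied in [4]. Fukumizu et al. [3] developed the conditional covariance operator. Owhadi and Scovel [6] treat Gaussian conditioning in Hilbert space, and Klebanov et al. [5] relate it to conditional embeddings. The latter authors already describe embedded variables as non-Gaussian, and warn that their conditional covariance cannot be expected to be independent of the conditioning value [5, Sections 1 and 7]. That a bounded Gaussian variable is constant is a textbook fact. We know of no earlier work that uses it to settle the theorem of [1].

**Optimal Transport.** Zhang et al. [2] introduced the kernel Bures metric and the 3-splitting property, and proved that the covariance embedding is injective on 3-splitting measures. The idea of using three sets in Lemma 2 is theirs. Lemma 1 is the classical polar decomposition argument for the Bures distance; see [7] for matrices. We prove both lemmas in full and claim no novelty for them. Our descriptions of [1] and [2] concern their stated results, and we have not compared our arguments line by line with their supplementary proofs.

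Later conditional discrepancies use conditional means, either together with the CKB term [9] or alone [10]. The embedding result of [9] makes the same Gaussian assumption, so Proposition 1 applies to it as well.

## 3. Embedding Property for Conditional Distribution

We begin with the definitions. We then state the theorem of Luo and Ren and the fact that proves it, followed by a version without the Gaussian assumption. All proofs are in the supplementary material at the end of the paper.

### 3.1 Preliminary

**Kernels and Measures.** Let $\mathcal X$ be a locally compact Hausdorff space. As usual in the theory of $c_0$-universal kernels [4], probability measures on $\mathcal X$ are Radon. This is automatic when $\mathcal X$ is second countable, for example when $\mathcal X=\mathbb R^d$.

Let $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$ be real RKHSs with kernels $k_{\mathcal X},k_{\mathcal Y}$ and feature maps $\phi,\psi$, so that $f(x)=\langle f,\phi(x)\rangle$. The kernel $k_{\mathcal X}$ is *$c_0$-universal* if $\mathcal H_{\mathcal X}$ is a uniformly dense subspace of $C_0(\mathcal X)$. In that case the functions in $\mathcal H_{\mathcal X}$ are bounded and continuous, and by Urysohn's lemma they separate points.

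A random element of a Hilbert space is *Gaussian* if its inner product with every fixed vector has a normal distribution, possibly of variance zero.

**Conditional Covariance Operators.** Assume that $k_{\mathcal X}(X,X)$ and $k_{\mathcal Y}(Y,Y)$ are integrable. Write $P_y$ for the conditional distribution $P_{X|Y=y}$, and mark the two domains by superscripts $s$ and $t$. The operator $\mathbf R_{XX|Y}$ is formally $\mathbf R_{XX}-\mathbf R_{XY}\mathbf R_{YY}^{-1}\mathbf R_{YX}$. Precisely, it is the positive trace-class operator with quadratic form [3]

$$
\langle f,\mathbf R_{XX|Y}f\rangle=\inf_{g\in\mathcal H_{\mathcal Y}}\operatorname{Var}\big[f(X)-g(Y)\big],\qquad f\in\mathcal H_{\mathcal X}.\tag{1}
$$

**Definition 1** ([1]). For positive trace-class operators $\mathbf R,\mathbf R'$, put

$$
d^2(\mathbf R,\mathbf R')=\operatorname{tr}\Big(\mathbf R+\mathbf R'-2\sqrt{\sqrt{\mathbf R}\,\mathbf R'\sqrt{\mathbf R}}\Big).
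$$

The CKB distance between the domains is $d_{\rm CKB}=d(\mathbf R^s_{XX|Y},\mathbf R^t_{XX|Y})$.

**Definition 2** ([2]). A finite measure is *3-splitting* if the space has a partition into three measurable sets of positive measure. We call $P_{X|Y}$ 3-splitting if $P_y$ is 3-splitting for $P_Y$-almost every $y$.

### 3.2 The Theorem of Luo and Ren

**Theorem 1** ([1, Theorem 1]). *Let $\mathcal X$ be locally compact Hausdorff and let $k_{\mathcal X}$ be $c_0$-universal. Suppose that, in each domain, $(\phi(X),\psi(Y))$ is Gaussian in $\mathcal H_{\mathcal X}\oplus\mathcal H_{\mathcal Y}$ and $P_{X|Y}$ is 3-splitting. Then*

$$
d_{\rm CKB}=0\quad\Longrightarrow\quad P^s_{X|Y}=P^t_{X|Y}.
$$

The theorem follows at once from the next proposition, since a point mass is not 3-splitting.

**Proposition 1.** *If $k_{\mathcal X}$ is $c_0$-universal and $\phi(X)$ is Gaussian, then $X$ is almost surely constant.*

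**Remark 1.** No distribution satisfies the hypotheses of Theorem 1. This remains true if Gaussianity is required only conditionally on $Y=y$, because Proposition 1 then applies to $P_y$.

Neither of the two conflicting hypotheses can simply be deleted. Without 3-splitting, take $Y$ constant and let $X$ equal a different constant in each domain. Both operators are zero, but the conditional distributions differ. Remark 3 gives a counterexample without Gaussianity.

### 3.3 Embedding Property without the Gaussian Assumption

The operator $\mathbf R_{XX|Y}$ does not depend on $y$. The natural role of the Gaussian assumption is to make it the covariance operator of each individual $P_y$. We isolate this condition:

$$
\text{for }P_Y\text{-a.e. }y:\qquad \operatorname{Var}_{P_y}[f]=\langle f,\mathbf R_{XX|Y}f\rangle\quad\text{for all }f\in\mathcal H_{\mathcal X}.\tag{2}
$$

The next proposition is the standard fact that Gaussian conditional covariances are constant (cf. [6]). It needs neither boundedness nor universality, and it applies, for instance, to linear kernels on Euclidean spaces.

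**Proposition 2.** *Suppose that $\mathcal H_{\mathcal X}$ is separable and that the functions in $\mathcal H_{\mathcal Y}$ generate the $\sigma$-field of $\mathcal Y$. If $(\phi(X),\psi(Y))$ is Gaussian, then Eq. (2) holds.*

**Theorem 2.** *Let $\mathcal X$ be locally compact Hausdorff and let $k_{\mathcal X}$ be $c_0$-universal. Suppose that both domains satisfy Eq. (2) and that $P^s_{X|Y}$ is 3-splitting. If $d_{\rm CKB}=0$, then there is a probability measure $\mu$ such that $P^s_y=\mu$ for $P^s_Y$-a.e. $y$ and $P^t_y=\mu$ for $P^t_Y$-a.e. $y$. In particular, $P^s_{X|Y}=P^t_{X|Y}$.*

Proposition 2 and Theorem 2 give a second proof of Theorem 1, under the two technical conditions of Proposition 2. Those conditions hold whenever both kernels are $c_0$-universal on second countable spaces. The first proof does not need them.

**Remark 2.** The hypotheses of Theorem 2 can be met: by Eq. (1), every independent pair $(X,Y)$ satisfies Eq. (2). Conversely, taking the two domains equal in Theorem 2 shows that Eq. (2) and 3-splitting force independence. Remark 3 explains why this restriction is hard to avoid.

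## 4. Unsupervised Domain Adaptation

In classification the features depend on the labels, so a different statement is needed. Let $\mathcal Y=\{1,\dots,K\}$ and let $k_{\mathcal Y}$ be strictly positive definite, as the Gaussian kernel on one-hot labels is. Then $\mathcal H_{\mathcal Y}$ contains every function on $\mathcal Y$, and the infimum in Eq. (1) is attained at $g(Y)=\mathbb E[f(X)|Y]$. With class priors $\pi_i=P_Y(\{i\})>0$, this gives

$$
\langle f,\mathbf R_{XX|Y}f\rangle=\sum_{i=1}^K\pi_i\operatorname{Var}_{P_i}[f].\tag{3}
$$

**Remark 3.** Eq. (3) is unchanged when the labels are permuted. For example, take two equally likely classes, uniform on $[0,1]$ and on $[2,3]$, and exchange them in the target domain. Then $d_{\rm CKB}=0$, all classes are 3-splitting, and both marginals agree. Yet $P^s_{X|Y}\ne P^t_{X|Y}$.

More generally, suppose that the implication in Theorem 1 holds on a family of distributions with positive priors that is closed under relabeling. Exchanging labels $i$ and $j$ gives $P_i=P_j$. Hence $X$ and $Y$ are independent under every member of the family.

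For noiseless labels, relabeling is the only ambiguity.

**Theorem 3.** *Let $\mathcal X$ be locally compact Hausdorff, $k_{\mathcal X}$ be $c_0$-universal, and $k_{\mathcal Y}$ be strictly positive definite on $\{1,\dots,K\}$. Suppose that, in each domain, all priors are positive and $Y$ is almost surely a Borel function of $X$. Suppose also that each $P^s_i$ is 3-splitting. Then $d_{\rm CKB}=0$ if and only if there is a permutation $\sigma$ with*

$$
\pi^s_i=\pi^t_{\sigma(i)}\quad\text{and}\quad P^s_i=P^t_{\sigma(i)}\qquad(i=1,\dots,K).
$$

In this setting a zero CKB distance matches the classes and their proportions, but does not determine which label each class carries.

**Remark 4.** The noiseless assumption cannot be dropped. Let $\mathcal X=\mathcal Y=\{1,2,3\}$, let $u$ be the uniform distribution, and take uniform priors with

$$
P^s_i=u+\tfrac14(\delta_i-u),\qquad P^t_i=u-\tfrac14(\delta_i-u).
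$$

Put $\bar f=\int f\,du$. In both domains, Eq. (3) equals $\operatorname{Var}_u[f]-\frac1{48}\sum_i(f(i)-\bar f)^2$, so $d_{\rm CKB}=0$. But the source classes are rearrangements of $(\frac12,\frac14,\frac14)$, and the target classes are rearrangements of $(\frac16,\frac5{12},\frac5{12})$.

## 5. Conclusion

The embedding theorem for the CKB metric follows from the fact that bounded Gaussian variables are constant, and the same fact shows that the theorem is vacuous. Its conclusion holds under a satisfiable constant-covariance condition, by a short direct argument, but for 3-splitting distributions that condition means independence. Under the assumptions of Theorem 3, which allow informative labels, the metric identifies the joint distribution up to relabeling.

## Supplementary Material

Section S.1 is the complete proof of Theorem 1. The remaining sections are independent of it.

### S.1 Proofs of Proposition 1 and Theorem 1

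*Proof of Proposition 1.* Let $f\in\mathcal H_{\mathcal X}$. The variable $f(X)=\langle f,\phi(X)\rangle$ is normal and bounded, so it almost surely equals a constant $c$. The set $\{f\neq c\}$ is open and null, so $f$ is constant on the support of $P_X$. Since $\mathcal H_{\mathcal X}$ separates points, the support contains at most one point. A Radon measure is concentrated on its support, so $P_X$ is a point mass. ∎

*Proof of Theorem 1.* The component $\phi(X)$ of a Gaussian pair is Gaussian. By Proposition 1, $P_X=\delta_{x_0}$ for some $x_0$, and hence $P_y=\delta_{x_0}$ for almost every $y$. A point mass is not 3-splitting. The hypotheses are thus never satisfied, and the implication holds. ∎

### S.2 Two Lemmas

**Lemma 1.** *For positive trace-class operators, $d(\mathbf R,\mathbf R')=0$ if and only if $\mathbf R=\mathbf R'$.*

*Proof.* The "if" part is immediate from Definition 1. For the converse, put $a=\sqrt{\mathbf R}$ and $b=\sqrt{\mathbf R'}$, and take the polar decomposition $ba=U|ba|$. Then $U^*ba=|ba|=\sqrt{a\mathbf R'a}$, and $UU^*$ is an orthogonal projection. Expanding the Hilbert–Schmidt norms gives

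$$
\|a-bU\|_{\rm HS}^2+\|b(I-UU^*)\|_{\rm HS}^2=\operatorname{tr}\mathbf R+\operatorname{tr}\mathbf R'-2\operatorname{tr}(U^*ba)=d^2(\mathbf R,\mathbf R').
$$

If this is zero, then $a=bU$ and $b=bUU^*$. Therefore $\mathbf R=aa^*=bUU^*b=b^2=\mathbf R'$. ∎

**Lemma 2.** *Let $\mu,\nu$ be finite measures with $\mu(A)\mu(B)=\nu(A)\nu(B)$ for all disjoint measurable sets $A,B$. If $\mu$ is 3-splitting, then $\mu=\nu$.*

*Proof.* Take a partition $\Omega_1,\Omega_2,\Omega_3$ with $p_i=\mu(\Omega_i)>0$, and put $q_i=\nu(\Omega_i)$. Then $q_iq_j=p_ip_j>0$ for $i\ne j$. For distinct $i,j,l$,

$$
q_i^2=\frac{(q_iq_j)(q_iq_l)}{q_jq_l}=\frac{(p_ip_j)(p_ip_l)}{p_jp_l}=p_i^2,
$$

so $q_i=p_i$. For $A\subseteq\Omega_i$, choose $B=\Omega_j$ with $j\ne i$. This gives $\mu(A)p_j=\nu(A)p_j$. Thus $\mu=\nu$ on each $\Omega_i$, and hence everywhere. ∎

### S.3 Proofs of Proposition 2 and Theorem 2

*Proof of Proposition 2.* Fix $f\in\mathcal H_{\mathcal X}$. Let $G$ be the closed span in $L^2$ of the constants and the variables $g(Y)$, $g\in\mathcal H_{\mathcal Y}$. Write $f(X)=v+r$ with $v\in G$ and $r\perp G$. By Eq. (1), $\mathbb E r^2=\langle f,\mathbf R_{XX|Y}f\rangle$.

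Limits in $L^2$ of normal variables are normal, so $r$ and the variables $g(Y)$ are jointly Gaussian. Since $r$ is uncorrelated with all of them, it is independent of the $\sigma$-field they generate, which is $\sigma(Y)$. As $v$ is $\sigma(Y)$-measurable and $\mathbb Er=0$, we get $\operatorname{Var}[f(X)|Y]=\mathbb E r^2$ almost surely.

Apply this to a countable dense set of functions $f$. Both sides of Eq. (2) are continuous in $f$ whenever $\int k_{\mathcal X}(x,x)\,dP_y(x)<\infty$, which holds for almost every $y$. This proves Eq. (2). ∎

*Proof of Theorem 2.* By Lemma 1, the two operators are equal. Choose a 3-splitting source conditional $\mu=P^s_{y_0}$ at a point where Eq. (2) holds. Let $\nu$ be a conditional distribution of either domain, at any point where Eq. (2) holds. Then $\operatorname{Var}_\mu=\operatorname{Var}_\nu$ on $\mathcal H_{\mathcal X}$, and by polarization $\operatorname{Cov}_\mu=\operatorname{Cov}_\nu$ there.

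Both covariances are continuous bilinear forms on $L^2(\mu+\nu)$. The space $\mathcal H_{\mathcal X}$ is dense in $L^2(\mu+\nu)$, because it is uniformly dense in $C_0(\mathcal X)$, and compactly supported continuous functions are dense in $L^2$ of a Radon measure [11, Theorem 3.14]. So the two forms agree on indicators. For disjoint Borel sets $A,B$,

$$
\mu(A)\mu(B)=-\operatorname{Cov}_\mu(\mathbf 1_A,\mathbf 1_B)=-\operatorname{Cov}_\nu(\mathbf 1_A,\mathbf 1_B)=\nu(A)\nu(B).
$$

Lemma 2 gives $\nu=\mu$. ∎

### S.4 Proof of Theorem 3

If the permutation exists, the operators coincide by Eq. (3), so $d_{\rm CKB}=0$.

Conversely, let $d_{\rm CKB}=0$. By Lemma 1, the quadratic forms in Eq. (3) agree for the two domains. Polarize them and extend to indicators as in the proof of Theorem 2, now working in $L^2\big(\sum_i(P^s_i+P^t_i)\big)$. For disjoint Borel sets $A,B$, this gives

$$
\sum_i\pi^s_iP^s_i(A)P^s_i(B)=\sum_j\pi^t_jP^t_j(A)P^t_j(B).\tag{4}
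$$

Since the labels are noiseless, there are Borel partitions $(S_i)$ and $(T_j)$ of $\mathcal X$ with $P^s_i(S_i)=P^t_j(T_j)=1$. Take $A=T_j$ and $B=\mathcal X\setminus T_j$. The right side of Eq. (4) vanishes, so $P^s_i(T_j)\in\{0,1\}$ for all $i,j$. By symmetry, $P^t_j(S_i)\in\{0,1\}$.

Fix $i$, and let $j=\sigma(i)$ be the unique index with $P^s_i(T_j)=1$. Put $E=S_i\cap T_j$, so that $P^s_i(E)=1$. For disjoint $A,B\subseteq E$, only the $i$-th term on the left of Eq. (4) and the $j$-th term on the right can be nonzero. Lemma 2, applied on $E$, therefore yields

$$
\sqrt{\pi^s_i}\,P^s_i=\sqrt{\pi^t_j}\,P^t_j\quad\text{on }E.
$$

In particular $P^t_j(S_i)>0$. Hence $P^t_j(S_i)=1$, and so $P^t_j(E)=1$. Comparing total masses gives $\pi^s_i=\pi^t_j$, and then $P^s_i=P^t_j$. The measures $P^s_i$ are pairwise distinct, so $\sigma$ is injective and is a permutation. ∎
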